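# Vertex-Biconnectivity Augmentation with Random Costs: Optimal Value, Integrality Gap and Size of the Branch-and-Cut Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the vertex-biconnectivity augmentation problem (V2AUG) for a given $n$-vertex tree when any two vertices can be linked, at independent exponential costs of mean $n$. Let the fraction of leaves tend to $p>0$, and let $we^w=p$. The optimum divided by $n$ tends to $w+w^2/2$ if and only if the largest number of pendant paths at a vertex is $o(n)$. Our other results concern *tame* trees, whose degrees and degree-two paths have bounded moments and whose densities of leaves and of sibling pendant paths converge. For them, best-first branch-and-cut on the undirected cut formulation generates a number of subproblems that is bounded in probability, whichever fractional variables it branches on. The additive integrality gap has an explicit compound Poisson limit. It has two sources, and orientations rooted at the cut-vertices remove one of them. For a uniformly random tree, the undirected relaxation is exact with limiting probability $0.935\ldots$, and these orientations raise this to at least $0.992$.

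**Keywords:** biconnectivity augmentation; branch-and-cut; random costs; integrality gap; graph orientation

## 1 The Augmentation Problem with Random Costs

A tree network falls apart when any of its inner nodes fails. V2AUG asks for the cheapest set of new links that prevents this. We consider the following random version.

**Definition 1. [Random V2AUG]** *Let $T$ be a tree on a set $V$ of $n\ge3$ vertices, with leaf set $L$. Every pair of vertices is a* link*. The link costs $c_e$ are independent and exponential with mean $n$. We denote by $\mathrm{OPT}$ the least cost of a set of links whose addition makes $T$ vertex-biconnected.*

Links parallel to tree edges are useless and are kept only for symmetry. All limits are taken along a sequence of trees with $n\to\infty$, and "whp" means with probability $1-o(1)$.

V2AUG is NP-hard already for trees [9] and can be approximated within a factor of 2 [13]. Ljubić [14] solved it by branch-and-cut on an undirected cut formulation, UCut. She also proved that an orientation-based model in the style of Chimani et al. [4], rooted at a leaf, gives the same lower bound. In the worst case this bound is off by a factor close to 2, since on a star it is the cut relaxation of the spanning tree problem. Yet in 23 of her 27 groups of random instances, with 20 to 100 vertices, the average number of subproblems lies between 1.0 and 1.6. This suggests a question. *Does the search tree stay bounded as $n$ grows, and how often is branching needed at all?*

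We know of no earlier probabilistic analysis of V2AUG, apart from the star, for which $\mathrm{OPT}/n\to\zeta(3)$ by Frieze's spanning tree theorem [10]. The closest work concerns random edge covers. Hessler and Wästlund [12] expressed their limit cost in the complete bipartite graph by the Lambert function, and Wästlund [18] treated the complete graph. Lucibello et al. [15] studied the effect of odd cycles on random fractional matchings by the replica method. For branch-and-bound, polynomial tree sizes are known for random binary programs with a fixed number of constraints [5]; see [2, 6] for further models. The random asymmetric TSP was recently solved in polynomial expected time [8]. UCut can have exponentially many constraints, and the bound we obtain does not grow with $n$.

**Our Contribution.** Let $|L|/n\to p>0$, and let $w=w(p)$ solve $we^w=p$. In Section 2 we characterize the tree sequences for which $\mathrm{OPT}/n\to w+w^2/2$ (Theorem 1). The main results hold for the tame trees of Definition 2. In Section 3 we prove that best-first branch-and-cut generates a number of subproblems that is bounded in probability (Theorem 2). In Section 4 we find the limit law of the additive integrality gap and the limiting probability that no branching occurs (Theorem 3). We also show that, in contrast to the leaf-rooted model of [14], orientations rooted at the cut-vertices remove one of the two sources of the gap (Theorem 4).

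Several tools are borrowed. Combining LP duality with lack of memory goes back to Dyer et al. [7]. Relating marginal costs to the probability that a vertex is used is Wästlund's method [17], and our count of almost tight paths is in the spirit of [18]. Proposition 1 is a variant of the edge cover limits of [12, 18]. Bounding a search tree by reduced costs and the integrality gap follows [5].

**The Cut Relaxation.** A *branch* at a vertex $a$ is the vertex set of a component of $T-a$. A *cut* is a pair $(a,W)$, where $W$ is the union of some, but not all, branches at $a$. Its *size* is $|W|$, and we put $\bar W=V\setminus(W\cup\{a\})$. Write $x(S:S')$ for the sum of $x_e$ over the links between $S$ and $S'$, and $\delta(v)$ for the set of links at $v$. The relaxation of UCut is

$$\mathrm{LP}=\min\{c\cdot x \mid x(W:\bar W)\ge1 \text{ for all cuts }(a,W),\ 0\le x\le1\}.\tag{1}$$

Its integral solutions are exactly the feasible augmentations. Almost surely, every feasible linear program with objective $c$ and integral constraints has a unique optimum. We use this without further mention.

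**Legs and Twins.** A *leg* at $a$ is a branch at $a$ containing exactly one leaf. Let $d(T)$ be the largest number of legs at one vertex. Two kinds of cuts are called *special*, and each has a distinguished link.

- In a *leg cut*, $W$ is one leg, with leaf $u$. Its link is $ua$.
- In a *twin cut*, $W$ consists of two legs $W_1,W_2$, with leaves $u,v$. Its link is $uv$, known in tree augmentation as a twin link (see, e.g., [3]).

Distinct special cuts have distinct links. For a twin cut, every feasible augmentation connects $W_1$, $W_2$ and $\bar W$ without using $a$. It therefore satisfies the partition inequality (cf. [11])

$$x(W:\bar W)+x(W_1:W_2)\ge2.\tag{2}$$

**Definition 2.** *A sequence of trees is* tame *if*

1. *$|L|/n\to p\in(0,1)$;*
2. *for each $m\ge2$ there are $(\sigma_m+o(1))n$ twin cuts of size $m$, for some constant $\sigma_m$;*
3. *for each $k$ we have $\sum_v\deg(v)^k+\sum_P|P|^k=O(n)$, where $P$ ranges over the maximal paths of degree-two vertices.*

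By the third condition, all degrees and all $|P|$ are $n^{o(1)}$. If $W$ contains $j$ leaves, the subtree on $W\cup\{a\}$ consists of at most $2j$ paths whose inner vertices have degree two. Hence there is $D=n^{o(1)}$ with the following properties:

- all degrees are at most $D$;
- at most $nD^j$ cuts have $j$ leaves in $W$, and each of them has $|W|\le Dj$;
- each vertex lies in $W\cup\{a\}$ for at most $D$ special cuts.

Moreover, the sizes of all special cuts add up to $O(\sum_v\deg(v)^3+\sum_P|P|^2)=O(n)$. In particular, $\sum_m\sigma_m<\infty$.

## 2 The Leaf-Cover Relaxation

For $A\subsetneq V$ consider the program

$$\mathrm{Cov}(A):\qquad f(A)=\min\{c\cdot x\mid x(\delta(v))\ge1\ \ \forall v\in A,\ x\ge0\}.$$

Clearly $f(L)\le\mathrm{LP}\le\mathrm{OPT}$. Let $x^*$ be the optimum of $\mathrm{Cov}(A)$. We use two standard facts [16]. A system of integral bounds on the variables $x_e\ge 0$ and on the degrees $x(\delta(v))$ has half-integral vertices, and it is totally unimodular if the graph is a forest. In $x^*$, the links of value $1/2$ form disjoint odd cycles in $A$ that meet no other link of the support. We call them *half-cycles*.

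Let $y^*$ be an optimal dual solution, extended by zero outside $A$. The reduced costs $r_{uv}=c_{uv}-y^*_u-y^*_v$ are nonnegative and vanish on the support of $x^*$. Every feasible $x$ satisfies

$$c\cdot x-f(A)\ge\sum_e r_ex_e.\tag{3}$$

Let $B(U,R)$ be the set of vertices within distance $R$ of a set $U$ with respect to the lengths $r$. No link in the support of $x^*$ leaves $B(U,R)$.

Put $\theta=9\ln n$, and call a link *cheap* if $c_e\le\theta$. Whp every vertex has a link of cost at most $\theta/3$. Then $y^*\le\theta/3$, and

$$r_e\ge\theta/3\quad\text{for every link that is not cheap.}\tag{4}$$

### 2.1 Locality Properties

**Lemma 1.** *A given odd cycle of length $k$ is a half-cycle with probability at most $2(n-1)^{-k}$. It is a half-cycle containing a link of cost above $K$ with probability at most $2ke^{-K/3}(n-1)^{-k}$.*

*Proof.* On a half-cycle the costs are $c_i=y_i+y_{i+1}$, where $y\ge0$ is the restriction of $y^*$. This change of variables has Jacobian 2. Every other link must cost at least the sum of $y$ over its ends on the cycle. So the probability is at most
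$$2n^{-k}\int_{y\ge0}\exp\Big(-\frac{n-1}{n}\sum_i y_i\Big)\,dy=2(n-1)^{-k}.$$
For the second bound, restrict the integral to $\max_i y_i>K/2$. □

**Lemma 2.** *Add to $\mathrm{Cov}(A)$ the bounds $x\le1$ and any constraints that involve only links meeting $U$. If an optimum $x$ satisfies $\sum_{e:x_e>0}r_e\le R$, then $x$ and $x^*$ differ only on links inside $B(U,R)$.*

*Proof.* Consider a connected component of the graph of links on which $x$ and $x^*$ differ. Suppose it misses $U$. Exchanging the values of $x$ and $x^*$ on it keeps both solutions feasible. The exchange makes the unique optimum $x^*$ more expensive, so it makes $x$ cheaper, a contradiction. Thus every component meets $U$, and its total reduced cost is at most $R$. □

**Lemma 3.** *Fix $\rho<1$, $K$ and $R$. Let $|A|\le\rho n$ and $|U|\le K$, and condition on the costs of the links inside $U$. There is a constant $C=C(\rho,K,R)$ such that, for every fixed $h>2K$ and all large $n$,*
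$$\Pr\big(|B(U,R)|>h\text{ and }y^*\le K\text{ on }U\big)\le C/h.$$

*Proof.* Consider a path $v_0v_1\ldots v_k$ with $1\le k\le\sqrt n$ that meets $U$ exactly in $v_0$. For $i\ge1$, let $\mu_i$ be the least cost of a link from $v_i$ to a vertex off the path if $v_i\in A$, and let $\mu_i=0$ otherwise. Call the path *admissible* if its costs can be written as
$$c_{v_{i-1}v_i}=\eta_{i-1}+\eta_i+t_i,\qquad \eta_0=0,\quad0\le\eta_i\le\mu_i,\quad t_i\ge0,\quad\sum_i t_i\le R+K.$$
Suppose $y^*\le K$ on $U$, and take a shortest path from $U$ to a vertex of $B(U,R)$. All its initial segments of length at most $\sqrt n$ are admissible, with $\eta_i=y^*_{v_i}$. So the event in the lemma yields at least $h-K$ admissible paths. By Markov's inequality, it suffices to show that their expected number is bounded. This number does not depend on the links inside $U$.

Fix $\rho'>\rho$ and $\varepsilon>0$ with $\sqrt{\rho'}+\sqrt\varepsilon<1$. Let $\mathbf 1_1,\ldots,\mathbf 1_k$ be the unit vectors, and $\mathbf 1_{k+1}=0$. Round the $t_i$ down to multiples of $\varepsilon$. This shows that the admissible cost vectors lie in at most $(k+1)^{(R+K)/\varepsilon}$ translates of the zonotope generated by the vectors $\mu_i(\mathbf 1_i+\mathbf 1_{i+1})$ and $\varepsilon\mathbf 1_i$.

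The volume of a zonotope is the sum of the absolute determinants of all $k$-subsets of its generators. Without their scalar factors, our generators form an interval matrix, which is totally unimodular. So the volume is at most
$$\sum_{I\subseteq\{1,\ldots,k\}}\binom{k}{|I|}\varepsilon^{k-|I|}\prod_{i\in I}\mu_i.$$
The $\mu_i$ are independent of each other and of the costs on the path, and their means are at most $n/(n-k-1)$. The costs on the path have joint density at most $n^{-k}$. The term for $I$ vanishes unless $v_i\in A$ for all $i\in I$. Hence the expected number of admissible paths of length $k$ is at most
$$K(k+1)^{(R+K)/\varepsilon}\sum_j\binom kj^2\rho'^{\,j}\varepsilon^{k-j}\le K(k+1)^{(R+K)/\varepsilon}\big(\sqrt{\rho'}+\sqrt\varepsilon\big)^{2k}.$$
This is summable over $k$. □

### 2.2 The Price of Covering Further Vertices

Let $U\subseteq V\setminus A$. For $s\in\mathbb R_{\ge0}^U$, let $g(s)$ be the value of $\mathrm{Cov}(A)$ with the further constraints $x(\delta(z))\ge s_z$ for $z\in U$. The function $g$ is convex. Put $X_z=f(A\cup\{z\})-f(A)$, and let $N$ be the number of links in the support of $x^*$ that leave $A$.

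A vertex of $A$ can use only its cheapest link to $V\setminus A$, and the position of the other end does not affect the optimization. By symmetry, we obtain:

(S) *Given $N$, these links start in a uniformly random $N$-subset of $A$, and their other ends are independent and uniform in $V\setminus A$.*

**Lemma 4.** *Let $|A|/n\to p\in(0,1)$, and let $|U|=k$ be fixed.*

1. *Whp $g(s)=f(A)+\sum_zX_zs_z$ on $[0,1]^U$.*
2. *$N/(n-|A|)\to w$ in probability.*
3. *The $X_z$ converge jointly in law to independent nonnegative variables with $\Pr(X>t)=e^{-w-t}$ for $t\ge0$.*

*Proof.* **1.** Let $s$ be a corner or the centre of the cube. The optimum for $g(s)$ is quarter-integral. Its cost exceeds $f(A)$ by at most the sum, over $z\in U$, of the least cost at $z$, and this sum is bounded in probability. By (3), (4) and Lemmas 2 and 3, we can choose constants $R,h$ such that the following holds with probability as close to 1 as we wish. All these optima use only cheap links, they agree with $x^*$ except inside $B=B(U,R)$, and $|B|\le h$.

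Every vertex of $B$ is joined to $U$ by a path of cheap links in $B$. Whp the cheap links in $B$ then form a forest with one vertex of $U$ in each tree. Indeed, a violation gives a set of at most $2h+1$ cheap links with fewer vertices outside $U$ than links, which has probability $O(\theta^{2h+1}/n)$.

Consequently $g(s)-f(A)=\sum_z(g_z(s_z)-g_z(0))$, where $g_z$ is the value of the same problem on the tree containing $z$. By total unimodularity, $g_z$ is affine on $[0,1]$. A convex function that agrees with an affine function at the corners and the centre of a cube agrees with it on the whole cube.

**2.** By (S), the support of $x^*$ avoids $U$ with probability
$$\pi_k=\mathbb E\big(1-k/(n-|A|)\big)^N.$$
Given $t\in\mathbb R_{\ge0}^U$, *discount* the costs by subtracting $t_z$ from every link at $z$, for each $z\in U$. Let $\mathcal E_t$ be the event that all discounted costs are nonnegative and that $\mathrm{Cov}(A)$ has a discounted optimum avoiding $U$. By lack of memory,

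$$\Pr(\mathcal E_t)=\pi_k\exp\Big(-\frac{n-1}{n}\sum_zt_z\Big).\tag{5}$$

Put $A^+=A\cup U$. For each $z\in U$ fix a link $e_z$ from $z$ to $V\setminus A^+$. We claim that, almost surely, the optimum of $\mathrm{Cov}(A^+)$ uses all $e_z$ if and only if $\mathcal E_t$ holds for $t_z=c_{e_z}$.

If it uses them, its dual has $y_z=t_z>0$, so it uses no other link at $z$. Deleting the links $e_z$ and the variables $y_z$ leaves a complementary primal-dual pair for the discounted $\mathrm{Cov}(A)$. Conversely, on $\mathcal E_t$ we can add these links and dual variables to such a pair. This proves the claim.

Integrating over the costs $c_{e_z}$ shows that this event has probability $\pi_k(n-1)^{-k}$. Let $N^+$ be defined for $A^+$ as $N$ is for $A$. Summing over the choices of the $e_z$ and using (S), we get
$$\mathbb E\binom{N^+}{k}\Big/\binom{|A^+|}{k}=\Big(\frac{n-|A^+|}{n-1}\Big)^k\pi_k.$$
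By the proof of part 1, $N^+-N$ is bounded in probability. Hence every subsequential limit $\Omega$ of the bounded variables $N/(n-|A|)$ satisfies $\mathbb E(\Omega/p)^k=\mathbb Ee^{-k\Omega}$ for all $k$. Thus $\Omega$ and $pe^{-\Omega}$ have the same law. The map $t\mapsto pe^{-t}$ is a contraction of $[0,\infty)$, so $\Omega=w$. It follows that $\pi_k\to e^{-kw}$.

**3.** On $\mathcal E_t$ we have $g(s)\ge f(A)+t\cdot s$, and hence $X_z\ge t_z$ for all $z$. Conversely, suppose that $g$ is affine on the cube and that $X_z>t_z$ for all $z$. By convexity, $g(s)\ge f(A)+X\cdot s$ for all $s\ge0$. So every feasible $x$ has discounted cost at least
$$f(A)+\sum_z(X_z-t_z)\,x(\delta(z)).$$
The discounted program is thus bounded, which forces its costs to be nonnegative. Its value is at most $f(A)$, so its optima avoid $U$, and $\mathcal E_t$ holds.

Now (5) gives $\Pr(X_z>t_z\ \forall z\in U)\to\prod_ze^{-w-t_z}$. The same holds for every subset of $U$, which proves the assertion. □

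### 2.3 The Optimal Value

**Proposition 1.** *If $|A|/n\to p\in(0,1]$, then $f(A)/n\to w+w^2/2$ in probability.*

*Proof.* The variable $X_z$ is at most the least cost at $z$, so Lemma 4 also gives convergence of its mean. Adding the vertices of $A$ one at a time, we obtain by bounded convergence
$$\frac{\mathbb Ef(A)}n\to\int_0^pe^{-w(s)}\,ds=\int_0^w(1+t)\,dt=w+\frac{w^2}2.$$
Resampling $c_e$ can increase $f(A)$ only if $e$ is one of the at most $n$ links in the support of $x^*$. The increase is at most $2\nu$, where $\nu$ is the maximum over all vertices of the second smallest incident cost. The Efron–Stein inequality gives $\operatorname{Var}f(A)\le4n\,\mathbb E\nu^2=O(n\log^2n)$. □

We also need a theorem of Bollobás et al. [1]. In our scaling it states that, for $2\le b=o(n)$, the cheapest tree containing $b$ given vertices costs $(1+o(1))(b-1)\ln(n/b)$ whp.

**Theorem 1.** *Consider any sequence of trees with $|L|/n\to p\in(0,1]$. Then $\mathrm{OPT}/n\to w+w^2/2$ in probability if and only if $d(T)=o(n)$.*

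*Proof.* Take $A=L$.

*Sufficiency.* The lower bound is Proposition 1. By Lemma 1, the expected number of half-cycles is $O(\log n)$. Replace each half-cycle of length $k$ by its cheapest edge cover with $(k+1)/2$ links. Whp this costs at most $\theta/2$ more per cycle. We obtain a set $F$ of links that covers $L$ and costs $f(L)+o(n)$ whp.

We show that $T+F$ has $o(n)$ leaf blocks whp. A leaf block consists of a cut-vertex $a$ and a union $W$ of branches at $a$, and these sets $W$ are pairwise disjoint. Fix $K$. Since $c(F)\le n$ whp, at most $3n/K$ of the sets have more than $K$ vertices or meet a link of $F$ of cost above $K$.

In any other set $W$, contract the branches. The links of $F$ inside $W$ form a connected multigraph on them. One possibility is that $F$ joins $W$ to $a$, or that this multigraph has a cycle or a loop. Otherwise the multigraph is a tree in which the degree of each branch is at least its number of leaves. It then contains a path between two legs.

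The expected number of links of cost at most $K$ between two sets of size at most $K$ is at most $K^3/n$. So the expected numbers of configurations of these two kinds are at most
$$2\sum_a\sum_{j=1}^K\Big(\frac{K^3\deg(a)}n\Big)^j=O(1)\quad\text{and}\quad\sum_ad(T)\sum_{j=1}^K\Big(\frac{K^3\deg(a)}n\Big)^j=O(d(T)).$$
Since $K$ is arbitrary, the number of leaf blocks is $o(n)$ whp.

If $T+F$ is not biconnected, let $S$ contain one non-cut-vertex from each leaf block. Split $V\setminus S$ into halves $V_1,V_2$, and for $i=1,2$ add a tree in $S\cup V_i$ that contains $S$. For each cut-vertex $a$ of $T+F$, one of the two trees avoids $a$, and it meets all components of $(T+F)-a$. So the result is biconnected.

To pay for these trees, write $c=\min(c'/(1-\varepsilon),c''/\varepsilon)$ with independent copies $c',c''$ of $c$. Choose $F$ using $c'$ and the two trees using $c''$. By [1], $\mathrm{OPT}\le c'(F)/(1-\varepsilon)+o(n)$ whp. Now let $\varepsilon\to0$.

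*Necessity.* Suppose that $d(T)\ge\varepsilon n$ along a subsequence. Then there are $\Omega(n^2)$ twin cuts of size at most $m=4/\varepsilon$. For such a cut $(a,W)$ and $v\notin W$, let $\mu_v$ be the least cost of a link at $v$ that avoids $W$. Call the cut *good* if its link costs at most 1 and $c_{zv}\ge\mu_v+3$ for all $z\in W$ and $v\notin W$. By Jensen's inequality, this has probability at least $e^{-5m}/(2n)$.

Two twin cuts whose sets $W$ intersect share a leg, so they cannot both be good. Thus the number $G$ of good cuts satisfies $G\le n$ and $\mathbb EG=\Omega(n)$.

For a good cut, $y^*\le1$ on $W$ and $y^*_v\le\mu_v$ outside $W$. Hence all links leaving $W$ have reduced cost at least 2. A link leaves at most two good sets, so (3) gives $\mathrm{OPT}\ge f(L)+G$. Therefore $\mathrm{OPT}-f(L)=\Omega(n)$ with probability bounded away from zero. □

## 3 Branch-and-Cut on Tame Trees

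From now on the trees are tame, and $x^*$, $y^*$ and $r$ refer to $\mathrm{Cov}(L)$. We show that the solutions of (1) and of V2AUG differ from $x^*$ only near a bounded number of places.

### 3.1 Defects

A *defect* $\alpha$ is a special cut or an odd cycle of links on $L$. For a special cut $(a,W)$, let $U_\alpha=W\cup\{a\}$ and let $F_\alpha$ consist of its link. For a cycle, let $U_\alpha$ and $F_\alpha$ be its vertices and links. Given a constant $K$, call $\alpha$ *active* if $|U_\alpha|\le K$ and all links of $F_\alpha$ cost at most $K$. In that case $y^*\le K$ on $U_\alpha$.

**Lemma 5.** *Fix $K$, $j$ and $h$. Let $H_\alpha$ be the set of vertices reachable from $U_\alpha$ by at most $h$ cheap links.*

1. *The expected number of active defects is $O(1)$. The expected number of $j$-tuples of distinct active defects whose sets $U_\alpha$ are not pairwise disjoint is $o(1)$.*
2. *Whp the sets $H_\alpha$ of the active defects are disjoint, and no cheap link joins two of them. Moreover, for each active $\alpha$, the cheap links in $H_\alpha$ outside $F_\alpha$ form a tree when $U_\alpha$ is contracted, and no cheap link in $H_\alpha$ is the link of a special cut other than $\alpha$.*

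*Proof.* Build a tuple one defect at a time, with the cuts first. Each new link contributes a factor $O(1/n)$ to the expectation. A cut always has a new link. There are $O(n)$ choices for it, and only $n^{o(1)}$ if it meets an earlier defect. A cycle has at least as many new links as new vertices. It has strictly more if it is the first defect to meet an earlier one. So every step contributes $O(1)$, and the first overlap contributes $n^{-1+o(1)}$. This proves part 1.

Each vertex is an end of at most $D$ links of special cuts. So the expected number of active cycles containing such a link is $n^{-1+o(1)}$. Any remaining violation of part 2 consists of one active defect, or two disjoint ones, and at most $2h+1$ further cheap links. These links outnumber their freely chosen new vertices, where the second end of the link of a special cut is not free but has at most $D$ choices. The expected number of such configurations is $O(D\theta^{2h+1}/n)=o(1)$. □

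**Lemma 6.** *Whp no cut $(a,W)$ with at most two leaves in $W$ has two cheap links inside $W\cup\{a\}$. Moreover, whp every cut satisfies one of the following, possibly after exchanging $W$ and $\bar W$:*

1. *all cheap links at some leaf of $W$ go to $\bar W$;*
2. *the only cheap link inside $W\cup\{a\}$ is the link of a special cut $(a',W')$ with $W'\subseteq W$;*
3. *$x^*$ has value 1 on at least $\sqrt n$ links between $W$ and $\bar W$.*

*Proof.* The expected number of violations of the first assertion is $n^{1+o(1)}(\theta/n)^2=o(1)$.

Let $|W|\le n^{0.9}$, and let $W$ contain $j$ leaves. Suppose that alternative 1 fails. Repeatedly take the first leaf of $W$ not yet touched, together with a cheap link from it into $W\cup\{a\}$. This yields $\lceil j/2\rceil$ distinct cheap links, so the failure has probability at most $(|W|\theta/n)^{\lceil j/2\rceil}$.

Sum this over the at most $nD^j$ cuts. For $3\le j\le100$ the sum is $n^{-1+o(1)}$, because $|W|\le Dj$. For $j>100$ it is at most $n^{1-0.04j}$. So whp alternative 1 fails only when $j\le2$, and then $W\cup\{a\}$ contains exactly one cheap link. If $j=1$, this link joins the leaf to a vertex on its path to $a$, so it is the link of a leg cut. If $j=2$, it joins the two leaves, so it is the link of a twin cut at the vertex where their paths to $a$ meet. This is alternative 2.

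Now let both sides have more than $n^{0.9}$ vertices. Then $W$ contains at least $n^{0.8}$ leaves and $\bar W$ at least $n^{0.8}$ non-leaves. By Lemma 4, $N=\Omega(n)$ whp. Given such an $N$, property (S) and the Chernoff bounds for the hypergeometric and binomial laws show that alternative 3 fails with probability $\exp(-\Omega(n^{0.6}))$. There are at most $n2^D$ cuts in all. □

**Lemma 7.** *Let $\varepsilon>0$ and let $K$ be large enough. With probability at least $1-\varepsilon-o(1)$, every half-cycle is active, and so is every special cut whose link lies in the support of $x^*$.*

*Proof.* Fix $\rho\in(p,1)$. There are at most $|L|^k/(2k)$ cycles of length $k$ on $L$. By Lemma 1, the expected number of inactive half-cycles is at most $\sum_{k>K}\rho^k+e^{-K/3}\sum_k\rho^k$.

If $x^*_e>0$, then $c_e\le\mu+\mu'$, where $\mu,\mu'$ are the least costs of the other links at the two ends of $e$. Hence
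$$\Pr(x_e^*>0,\ c_e>t)\le\mathbb E(\mu+\mu'-t)_+/n.$$
Apply this with $t=K$ to all $O(n)$ special cuts, and with $t=0$ to the $O(n/K)$ special cuts with $|U_\alpha|>K$. All these bounds tend to zero as $K\to\infty$. □

### 3.2 Reduction to Core Programs

A *core program* consists of $\mathrm{Cov}(L)$, the bounds $x\le1$, any of the cut constraints and inequalities (2) belonging to active cuts, and any fixings of variables to 0 or 1. It is *full* if it contains the cut constraints of all active cuts.

**Lemma 8.** *If at most $J$ defects are active, the nonzero coordinates of every vertex $x$ of a core program are at least $1/M$, where $M$ depends only on $J$ and $K$.*

*Proof.* Let $Q$ be the polytope of all $x'$ that satisfy $0\le x'\le1$, the fixings, and
$$\lfloor x(\delta(v))\rfloor\le x'(\delta(v))\le\lceil x(\delta(v))\rceil\qquad\forall v\in V.$$
It is half-integral, and its points are feasible for $\mathrm{Cov}(L)$. Write $x$ as a convex combination $\sum_i\kappa_ix^i$ of affinely independent vertices of $Q$, with all $\kappa_i>0$.

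The program has at most $2J$ further rows. Since $x$ is a vertex, $\kappa$ is the unique solution of $\sum_i\kappa_i=1$ and of those further rows that are tight at $x$. If a row belonging to $(a,W)$ is tight, then $\sum_{v\in W}x(\delta(v))\le K^2+2$. Its value at $x^i$ is therefore a half-integer between 0 and $K^2+K+2$. So $\kappa$ solves one of finitely many systems, and the list of these depends only on $J$ and $K$. □

For a defect $\alpha$, take $\mathrm{Cov}(L)$ with $x\le1$ and, if $\alpha$ is a cut, its cut constraint. Let $\gamma_\alpha\ge0$ be the increase in the value of this program when the variables in $F_\alpha$ are required to be integral. Let $U$ be the union of the sets $U_\alpha$ of the active defects.

**Proposition 2.** *Let $\varepsilon>0$ and let $K$ be large enough. There are constants $\Delta,R,h$ such that, with probability at least $1-\varepsilon-o(1)$, the set $B=B(U,2R)$ has at most $h$ vertices and the following hold.*

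1. *Let a core program have value at most $f(L)+\Delta$ and fix only links inside $B(U,R)$. Then its optimum $x$ uses only cheap links, satisfies $\sum_{e:x_e>0}r_e\le R$, and differs from $x^*$ only inside $B$.*
2. *If this program is full, then $x$ is feasible for (1).*
3. *$\mathrm{OPT}\le f(L)+\Delta$, and $\mathrm{OPT}-\mathrm{LP}=\sum_{\alpha\text{ active}}\gamma_\alpha$.*

*Proof.* We choose the constants in four steps, each of which fails with probability at most $\varepsilon/4+o(1)$.

- Take $K$ so large that the conclusion of Lemma 7 holds.
- Choose $J$ such that at most $J$ defects are active.
- Round $x^*$ up. For each active cut $(a,W)$ and each leaf in $W$, add the cheapest link from that leaf to $\bar W$. The resulting integral vector is feasible for every core program without fixings. The rounding costs at most $JK^2$, and the added links have expected total cost $O(1)$. Choose $\Delta$ such that the vector costs at most $f(L)+\Delta$.
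- Put $R=M\Delta$, and choose $h$ such that $|B|\le h$. This is possible by Lemma 3, applied to each $U_\alpha$ conditionally on $\alpha$ being active, and by Lemma 5(1).

We also assume (4) and the conclusions of Lemmas 5(2) and 6. Every vertex of $B$ is joined to $U$ by cheap links inside $B$. So $B$ splits into the *pieces* $B\cap H_\alpha$, with no cheap links between them.

**1.** By (3) and Lemma 8, the support of $x$ has total reduced cost at most $M\Delta=R$. By (4), it consists of cheap links. Now apply Lemma 2 with $B(U,R)$ in place of $U$.

**2.** The link $e$ of an inactive special cut has $x_e=0$. Indeed, $x^*_e=0$ by Lemma 7, and $e$ cannot be a cheap link inside $B$ by Lemma 5(2).

Now consider the three alternatives of Lemma 6. In the first, a leaf constraint implies the cut constraint. In the second, $x(W:\bar W)\ge x(W':\bar W')$. The latter is at least 1 by fullness if $(a',W')$ is active, and by a leaf constraint otherwise. In the third, the constraint holds because $x$ and $x^*$ differ on at most $h^2$ links.

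**3.** The full core program without fixings and without (2) is a relaxation of (1). By part 2, its value is $\mathrm{LP}$.

Now require integrality on $F_\alpha$ for all active $\alpha$. The optimum $x$ has cost at most $f(L)+\Delta$ and solves a core program with these variables fixed, so parts 1 and 2 apply. We claim that $x$ is integral. On links not inside $B$ it equals $x^*$, whose half-cycles lie in $U$. In a piece, the cheap links outside $F_\alpha$ form a forest, and the remaining constraints are degree constraints on a forest:

- if $\alpha$ is a cycle, this is immediate;
- if $\alpha$ is a cut whose link is fixed to 0, its constraint follows from a leaf constraint;
- if the link is fixed to 1, the leaves of $W$ are covered, and the cut constraint is the degree constraint of the contracted set $W$.

Total unimodularity proves the claim. Hence $x$ is an optimal augmentation.

Finally, consider these two programs and the programs defining $\gamma_\alpha$ for active $\alpha$. By part 1, their values do not change if we allow only vectors that use cheap links and differ from $x^*$ only inside $B$. The restricted programs split into independent programs on the pieces, and the piece of $\alpha$ contributes $\gamma_\alpha$ to $\mathrm{OPT}-\mathrm{LP}$. □

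### 3.3 The Number of Subproblems

By *best-first branch-and-cut* we mean the following scheme. A subproblem is (1) with some variables fixed, and it is solved exactly by separating cuts. The algorithm selects an open subproblem of least value. If its optimum is integral, the algorithm stops. Otherwise it creates two subproblems by fixing some fractional variable to 0 and to 1.

**Theorem 2.** *For a tame sequence and $\varepsilon>0$ there is a constant $C$ with the following property. For all large $n$, with probability at least $1-\varepsilon$, best-first branch-and-cut generates at most $C$ subproblems, whichever fractional variables are chosen.*

*Proof.* Assume the conclusions of Proposition 2, applied with $\varepsilon/2$. Only subproblems of value at most $\mathrm{OPT}$ are selected. We show by induction on the depth that all their fractional links lie inside $B(U,R)$. The search tree then has depth at most $h^2$, which proves the theorem.

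Consider a selected subproblem whose fixed links lie inside $B(U,R)$. The full core program with the same fixings and without (2) is a relaxation of it. By Proposition 2, the two have the same optimum $x$. Let $\Phi$ be a connected component of the fractional links of $x$. If $\Phi$ meets $U$, it lies inside $B(U,R)$, since its total reduced cost is at most $R$.

Suppose that $\Phi$ misses $U$. Then $x^*$ is integral on $\Phi$, so $\Phi$ lies inside $B\setminus U$ and is a tree by Lemma 5(2). Its links occur in no cut constraint of the core program, and all other links at its vertices have integral values. By total unimodularity, $x$ is not a vertex of the core program, a contradiction. □

## 4 The Quality of the Lower Bounds

### 4.1 The Undirected Formulation

For $m\ge2$ define

$$\lambda_m=\frac{2\sigma_me^{-mw}}{m}+\begin{cases}w^m/m,&m\text{ odd},\\0,&m\text{ even},\end{cases}\qquad\qquad\lambda=\sum_{m\ge2}\lambda_m<\infty.\tag{6}$$

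**Theorem 3.** *For a tame sequence, $\mathrm{OPT}-\mathrm{LP}$ converges in law to*
$$\sum_{m\ge2}\ \sum_{i=1}^{P_m}\frac{E_{m,i}}{2m},$$
*where $P_m$ is Poisson with mean $\lambda_m$, each $E_{m,i}$ is exponential with mean 1, and all these variables are independent. The probability that the optimum of (1) is integral tends to*
$$e^{-\lambda}=e^{w}\sqrt{\frac{1-w}{1+w}}\;\exp\Big(-\sum_{m\ge2}\frac{2\sigma_me^{-mw}}m\Big).$$

*Proof.* Fix $K$. We show by factorial moments that the positive values $\gamma_\alpha$ of the active defects converge to a Poisson process. By Lemma 5(1), it suffices to consider tuples $\alpha_1,\ldots,\alpha_j$ with disjoint vertex sets. Let $U'$ be the union of these sets and $F$ the union of the $F_{\alpha_i}$. Condition on costs $c_F\in[0,K]^F$.

*Step 1: separating the defects.* Whp no other link inside $U'$ is cheap, and each $z\in U'$ has a link to $V\setminus U'$ of cost at most $\theta/3$. The other links inside $U'$ can then be replaced by cheaper outgoing ones, so we may delete them.

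Let $\tilde g$ be the function $g$ for $A=L\setminus U'$ and the set $U'$, with all links inside $U'$ deleted. It is independent of $c_F$. Without the conditioning, the same replacement shows that $\tilde g=g$ whp. So Lemma 4 applies to $\tilde g$, and we write $X_z$ for its slopes.

In the programs defining $\gamma_{\alpha_i}$, the constraints at $U'$ depend on the links outside $F$ only through $s_z=\min(1,x(\{z\}:V\setminus U'))$. These programs therefore minimize $c_F\cdot x_F+\tilde g(s)$ over $x_F$ and $s$. Whp $\tilde g$ is affine on the cube. Then $\gamma_{\alpha_i}$ is the gap of a *local program* on $U_{\alpha_i}$, in which $s_z$ has price $X_z$.

*Step 2: the local programs.* For a special cut, let $s_0$ be the sum of $s_z$ over the non-leaves $z\in W$. Its price $Z$ is the least of their $X_z$, with $Z=\infty$ if there are none. For a leg cut the constraints are $x_e+s_u\ge1$ and $s_u+s_0\ge1$. They are totally unimodular, so the gap is zero.

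For a cycle of length $k$, the local program has the form

$$\min\Big\{\sum_ib_ix_i+\sum_iY_is_i\ \Big|\ x_{i-1}+x_i+s_i\ge1\ \ (i\bmod k),\ x,s\ge0\Big\},\tag{7}$$

where the $b_i$ are the link costs and the $Y_i$ are the prices. For a twin cut the constraints are
$$x_e+s_u\ge1,\qquad x_e+s_v\ge1,\qquad s_u+s_v+s_0\ge1.$$
This is (7) with $k=3$, cycle variables $x_e,s_v,s_u$ and $Y=(\infty,\infty,Z)$. In both cases, once the variables in $F_\alpha$ are integral, the others can be chosen integral.

Let $y$ solve $y_i+y_{i+1}=b_i$, and let $\ell_i$ be the slack of row $i$. The objective of (7) equals
$$\sum_iy_i+\sum_iy_i\ell_i+\sum_i(Y_i-y_i)s_i.$$
The only fractional vertex is $x\equiv1/2$, $s=0$, and it has cost $\sum_iy_i$. By parity, an integral solution has some $\ell_i$ or $s_i$ at least 1. Any one of these $2k$ quantities can be made 1 while the others vanish. Hence the gap is $\max(\varphi,0)$, where
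$$\varphi=\min_i\min(y_i,\,Y_i-y_i).$$
For a twin cut, put $y=(X_u+X_v-c_e)/2$. The formula then reads $\varphi=\min\big(y,\ \min_{z\in W}X_z-y\big)$.

*Step 3: the Poisson limit.* By Lemma 4, given $c_F$, the values $\varphi$ of the $j$ defects converge in law to independent variables. For fixed prices, each level set of $\varphi$ is a null set of cost vectors. So for almost every $c_F$, the limits have no atom at any prescribed point, including zero.

The density of $c_F$ is $(1+o(1))n^{-|F|}$. By symmetry, all probabilities involved depend only on the kinds and sizes of the defects. There are $(1+o(1))(pn)^m/(2m)$ cycles of length $m$ and $(\sigma_m+o(1))n$ twin cuts of size $m$.

Count the active defects with $\gamma_\alpha$ in each of finitely many disjoint intervals of $(0,\infty)$. By dominated convergence, the joint factorial moments of these counts tend to those of a Poisson process. Its intensity $\Lambda_K$ is obtained by integrating the limit law of $\varphi$ over link costs in $[0,K]$, with weights $p^m/(2m)$ and $\sigma_m$, for the sizes allowed by $K$.

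As $K\to\infty$, the measure $\Lambda_K$ increases to a measure $\Lambda$. We compute $\Lambda(t,\infty)$ for $t\ge0$. For both kinds of defect, the change from costs to $y$ has Jacobian 2, and $\varphi>t$ forces the costs to be positive. The cycles of odd length $m$ contribute
$$\frac{p^m}{2m}\cdot2\Big(\int_t^\infty e^{-w-y-t}\,dy\Big)^m=\frac{w^m}me^{-2mt},$$
since $pe^{-w}=w$. The twin cuts of size $m$ contribute
$$\sigma_m\cdot2\int_t^\infty e^{-m(w+y+t)}\,dy=\frac{2\sigma_me^{-mw}}me^{-2mt}.$$
Thus $\Lambda(t,\infty)=\sum_m\lambda_me^{-2mt}$.

For fixed $K$, the sum of the $\gamma_\alpha$ over active defects converges in law to the sum of the Poisson points. It vanishes with probability tending to $e^{-\Lambda_K(0,\infty)}$. Both assertions now follow from Proposition 2(3) by letting $\varepsilon\to0$ and $K\to\infty$. □

### 4.2 Orientations Rooted at Cut-Vertices

The directed model of [14] has arc variables $z\ge0$ with $z_{uv}+z_{vu}=1$ on tree edges and $z_{uv}+z_{vu}=x_{uv}$ on links. At least one unit must enter every nonempty vertex set that avoids the root. If the root is a cut-vertex $a$, one may also require that exactly one unit leaves $a$. This is valid because a biconnected graph has a strongly connected orientation in which a prescribed vertex has out-degree one [4].

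For a twin cut at $a$, add the constraints for $W_1$, $W_2$ and $\bar W$. Arcs from $a$ contribute 1 to the sum, and no tree edge joins two of these sets. So this model implies (2). Let $\mathrm{LP}^+$ be the value of (1) together with (2) for all twin cuts. Let $\mathrm{LP}^{\mathrm{or}}$ be the value of (1) when $x$ must have such a fractional orientation for every cut-vertex as root. Then
$$\mathrm{LP}\le\mathrm{LP}^+\le\mathrm{LP}^{\mathrm{or}}\le\mathrm{OPT}.$$

**Theorem 4.** *For a tame sequence, Theorem 3 holds for $\mathrm{LP}^+$ with every $\sigma_m$ replaced by zero. In particular,*
$$\liminf\Pr(\mathrm{LP}^{\mathrm{or}}=\mathrm{OPT})\ \ge\ \lim\Pr(\mathrm{LP}^+=\mathrm{OPT})=e^w\sqrt{\frac{1-w}{1+w}}.$$

*Proof.* Work on the event constructed in the proof of Proposition 2. Let $x$ be the optimum of the full core program with (2) for all active twin cuts. It is feasible for (1).

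We check that $x$ also satisfies (2) for an inactive twin cut, whose link has $x_{uv}=0$. If $x(W_1:W_2)=0$, add the cut constraints of $W_1$ and $W_2$. Otherwise the only cheap link inside $W\cup\{a\}$ joins $W_1$ to $W_2$, and the left side of (2) is at least $x(\delta(u))+x(\delta(v))\ge2$.

Splitting into pieces as before gives $\mathrm{OPT}-\mathrm{LP}^+=\sum_\alpha\gamma^+_\alpha$. Here $\gamma^+_\alpha$ is defined like $\gamma_\alpha$, except that for a twin cut we add (2) to the relaxed program. It remains to show that a twin cut, conditioned on being active, has $\gamma^+_\alpha=0$ whp.

Proceed as in Step 1, but without truncating $s$ at 1. A solution with $x_e=\tau$ has $s_u,s_v\ge1-\tau$ and $\sum_{z\in W}s_z\ge2-\tau$. By convexity, $\tilde g(s)\ge\tilde g(0)+X\cdot s$ for all $s\ge0$. So its cost exceeds $\tilde g(0)$ by at least
$$(1-\tau)(X_u+X_v)+\tau\Big(c_e+\min_{z\in W}X_z\Big).$$
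This is a convex combination of the optimal local costs for $x_e=0$ and $x_e=1$. Both of those solutions satisfy (2), so $\gamma^+_\alpha=0$. □

### 4.3 Other Cost Distributions and Examples

**Proposition 3.** *Let the costs be independent copies of $n\xi$, where $\xi\in(0,\infty]$ has density $1+O(t)$ as $t\to0$, and cost $\infty$ means that the link is absent. For tame sequences, $\mathrm{OPT}/n\to w+w^2/2$ in probability, and Theorems 2–4 remain true.*

*Proof.* The squared Hellinger distance between the laws of $\min(n\xi,\theta)$ and $\min(c_e,\theta)$ is $O((\theta/n)^3)$. There are fewer than $n^2$ links. So the two models can be coupled to have, whp, the same cheap links at the same costs.

On the event of Proposition 2, the pair $x^*,y^*$ is then optimal in both models, and (4) holds in both. By (3) and Lemma 8, a vertex of a core program that costs at most $f(L)+\Delta$ in either model uses only cheap links. So the core programs used above have the same optima in both models. The same follows for $\mathrm{LP}$, $\mathrm{LP}^+$, $\mathrm{OPT}$ and the selected subproblems. □

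Up to scaling, this covers uniform $[0,1]$ costs on a random graph of any fixed density.

**Corollary 1.** *Let $T$ be a uniformly random labelled tree, independent of the costs, and let $w=w(1/e)=0.27846\ldots$. Then Theorems 2–4 hold with $p=1/e$ and $\sigma_m=(m-1)e^{-m}/2$. In particular, the optimum of (1) is integral with probability tending to*
$$\frac{e^{-w^2/(1-w)}}{\sqrt{1-w^2}}=0.935\ldots$$

*Proof.* By Cayley's formula, the expected number of twin cuts of size $m$ is
$$\frac{m-1}2\cdot n(n-1)\cdots(n-m)\cdot\frac{(n-m)^{n-m-2}}{n^{n-2}}\sim\frac{m-1}2e^{-m}n.$$
The same count for pairs of cuts gives concentration, and likewise $|L|/n\to1/e$ in probability.

Each degree is distributed as $1+\mathrm{Bin}(n-2,1/n)$. By the formulas of Cayley and Stirling, the expected number of paths of $j$ degree-two vertices is $O(nj^{3/2}e^{-j})$. So the sums in Definition 2 have expectation $O(n)$. By Skorokhod's representation, every subsequence has a further subsequence with an almost surely tame version, and the theorems apply.

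Finally, $e^{-1-w}=w$. So the twin terms of (6) add up to $\sum_{m\ge2}(1-1/m)w^m=w/(1-w)+\ln(1-w)$, which gives the stated probability. □

**Table 1.** Limits given by Theorems 1, 3 and 4, rounded to three decimals.

| Tree | $p$ | $\mathrm{OPT}/n$ | $\Pr(\mathrm{LP}=\mathrm{OPT})$ | $\Pr(\mathrm{LP}^+=\mathrm{OPT})$ |
|---|---|---|---|---|
| Uniformly random tree | $1/e$ | 0.317 | 0.935 | 0.992 |
| Complete binary tree | $1/2$ | 0.414 | 0.870 | 0.984 |
| Path with one leaf attached to each vertex | $1/2$ | 0.414 | 0.984 | 0.984 |

## 5 Conclusions

On tame trees with random costs, V2AUG differs from a fractional leaf cover in a number of places that is bounded in probability. This bounds the branch-and-cut tree and determines the limit law of the integrality gap. The gap comes from odd cycles of leaves and from twin links. Orientations rooted at the cut-vertices remove the second cause, which accounts for about 89% of $\lambda$ on a uniformly random tree.

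Two questions remain. We have not shown that the *expected* number of subproblems is bounded. We also do not know the limit cost in general when a vertex carries linearly many legs, where covering the leaves interacts with a spanning tree problem.

## References

1. B. Bollobás, D. Gamarnik, O. Riordan, and B. Sudakov, On the value of a random minimum weight Steiner tree, Combinatorica 24 (2004), 187–207.
2. S. Borst, D. Dadush, and D. Mikulincer, Integrality gaps for random integer programs via discrepancy, arXiv:2203.11863.
3. J. Cheriyan and Z. Gao, Approximating (unweighted) tree augmentation via lift-and-project, part II, arXiv:1507.01309.
4. M. Chimani, M. Kandyba, I. Ljubić, and P. Mutzel, Orientation-based models for {0,1,2}-survivable network design: Theory and practice, Mathematical Programming 124 (2010), 413–439.
5. S. S. Dey, Y. Dubey, and M. Molinaro, Branch-and-bound solves random binary IPs in polytime, Proc ACM-SIAM Symp on Discrete Algorithms, 2021.
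6. S. S. Dey, M. Molinaro, and J. Xu, Probabilistic analysis of dual decomposition on random two-stage stochastic binary packing programs, arXiv:2604.23383.
7. M. E. Dyer, A. M. Frieze, and C. J. H. McDiarmid, On linear programs with random costs, Mathematical Programming 35 (1986), 3–16.
8. Exact asymmetric TSP in polynomial expected time, preprint, arXiv:2612.33861.
9. G. N. Frederickson and J. Jájá, Approximation algorithms for several graph augmentation problems, SIAM Journal on Computing 10 (1981), 270–283.
10. A. M. Frieze, On the value of a random minimum spanning tree problem, Discrete Applied Mathematics 10 (1985), 47–56.
11. L. Grout, J. Cheriyan, and B. Laekhanukit, On a partition LP relaxation for min-cost 2-node connected spanning subgraphs, Operations Research Letters 51 (2023).
12. M. Hessler and J. Wästlund, Edge cover and polymatroid flow problems, Electronic Journal of Probability 15 (2010), 2200–2219.
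13. S. Khuller and R. Thurimella, Approximation algorithms for graph augmentation, Journal of Algorithms 14 (1993), 214–225.
14. I. Ljubić, A branch-and-cut-and-price algorithm for vertex-biconnectivity augmentation, Networks 56 (2010), 169–182.
15. C. Lucibello, E. M. Malatesta, G. Parisi, and G. Sicuro, The random fractional matching problem, arXiv:1802.02997.
16. A. Schrijver, Combinatorial Optimization: Polyhedra and Efficiency, Springer, 2003.
17. J. Wästlund, An easy proof of the ζ(2) limit in the random assignment problem, Electronic Communications in Probability 14 (2009), 261–269.
18. J. Wästlund, Replica symmetry and combinatorial optimization, arXiv:0908.1920.
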